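# LIMITS OF INERTIA CONTROL IN DUAL METHODS FOR GENERAL QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primal active-set method for nonconvex quadratic programming can be arranged so that its reduced Hessian has at most one nonpositive eigenvalue. We show that this is not possible in general for a dual method. By a dual method we mean one that moves along line segments on which the gradient is a nonnegative combination of the normals of active or violated constraints. Any number of constraints may be exchanged at once, and the objective need not be monotone. For every $n\ge2$ we give a problem in $n$ variables on which every such method, started at the solution of a relaxation with one constraint fewer, must encounter a negative-definite reduced Hessian of order $n-1$ in order to reach the solution. On a second problem, with $n\ge5$ and only two negative eigenvalues, it must take at least $2^{n-5}$ iterations. Both problems and both relaxations have a unique Karush-Kuhn-Tucker point. For problems of this kind with a nonsingular Hessian and a coercive relaxation, two negative eigenvalues are the threshold: with one, and $m$ constraints, an inertia-controlled dual path of length $m^{O(\log m)}$ always exists.

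**Key words.** Nonconvex quadratic programming, dual active-set methods, inertia control, lower bounds, Cauchy matrices.

## 1. Introduction.

We consider the quadratic program (QP)

$$\begin{array}{ll}\underset{x\in\mathbb R^n}{\text{minimize}} & \varphi(x)=c^Tx+\tfrac12x^THx\\ \text{subject to} & Ax\ge b,\end{array}\tag{1.1}$$

where $A$ has $m$ rows $a_i^T$, and $H$ is symmetric but may be indefinite. The gradient of $\varphi$ is denoted by $g(x)$, and the number of negative eigenvalues of $H$ by $\nu$.

Gill, Murray, Saunders and Wright [8] analyze *inertia-controlling* methods for (1.1). These choose the working set so that the reduced Hessian has at most one nonpositive eigenvalue, however large $\nu$ may be. The methods of [8] keep the iterates feasible. In Section 2.1 of that paper the authors note that the dual methods known to them require convexity, and that their theory would carry over to a dual method equipped with inertia control. Such a method would be natural when a constraint is added to a problem that has already been solved.

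The first purpose of this paper is to show that no such method can solve every QP, under a broad definition of a dual iteration. The second is to determine how much indefiniteness a dual method can tolerate. We call the sequence of iterations a *dual path*, and the largest number of nonpositive eigenvalues among its reduced Hessians its *index*. For problems that are *regular* in the sense of Section 2.3 and have a nonsingular Hessian, we prove the following about dual paths from the starting point to the solution.

- If $\nu=0$, there is a path of index zero and length at most $2n$ (Theorem 3.3).
- If $\nu=1$, there is a path of index at most one and length $m^{O(\log m)}$ (Theorem 3.6).
- There is always a path of index at most $\nu$ (Theorem 3.1). For every $\nu\ge1$ there is a problem with $n=\nu+1$ on which no smaller index is possible (Theorem 4.3).
- For every $n\ge5$ there is a problem with $\nu=2$ and $m=2n-3$ on which every path, of any index, has length at least $2^{n-5}$ (Theorem 4.6).

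Dual methods for convex problems include those of Goldfarb and Idnani [9] and of Forsgren, Gill and Wong [7]. Ren and Zhang [14] give a dual method for an indefinite Hessian, but for a minimax problem. It is well known in parametric optimization that a curve of local minimizers can turn into a curve of saddle points; see Guddat, Guerra Vazquez and Jongen [10]. That phenomenon concerns a prescribed homotopy, and leaves open whether a better route exists. Theorem 4.3 excludes all routes obtained by relaxing the $m$ constraints independently.

Exponential examples for particular complementary pivoting methods go back at least to Murty [13]. Bounds valid for every pivot rule have been proved for *primal* active-set methods by Disser and Mosis [4] and, with a quadratic objective, by Bach, Disser, Huiberts and Mosis [1]. Their arguments use feasibility of the iterates and improvement of the objective, and a dual path need have neither property. We know of no earlier bound of either of our two kinds that applies to all dual paths.

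Section 2 defines the methods. Section 3 contains the upper bounds, and Section 4, which can be read independently of it, contains the two examples. Open questions are listed in Section 5.

## 2. Dual Active-Set Methods.

### 2.1. Dual feasibility.

A point $x$ is *dual feasible* if there is a *multiplier vector* $\mu$ such that

$$g(x)=A^T\mu,\qquad \mu\ge0,\qquad \mu_i(a_i^Tx-b_i)\le0\quad(i=1,\dots,m).\tag{2.1}$$

Thus only active or violated constraints may have positive multipliers. A point that is both feasible and dual feasible is a *Karush-Kuhn-Tucker* (KKT) point. The dual-feasible points are exactly the KKT points of the problems obtained from (1.1) by lowering components of $b$.

For a *working set* $W\subseteq\{1,\dots,m\}$, let

$$D(W)=\{x:\ A_Wx\le b_W,\ \ g(x)=A_W^T\mu_W\text{ for some }\mu_W\ge0\}.$$

Each $D(W)$ is a polyhedron, and their union is the set of dual-feasible points. The *reduced Hessian* of $W$ is $Z^THZ$, where the columns of $Z$ are a basis for the null space of $A_W$. The *index* of $W$ is the number of nonpositive eigenvalues of this matrix. If $H$ is nonsingular, no index exceeds $\nu$.

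### 2.2. Definition of an iteration.

A *dual path of length $N$* consists of points $x_0,\dots,x_N$ and working sets $W_1,\dots,W_N$ such that

$$x_{i-1}\in D(W_i)\quad\text{and}\quad x_i\in D(W_i),\qquad i=1,\dots,N.$$

By convexity, the whole $i$-th segment lies in $D(W_i)$. The index of the path is the largest index of the $W_i$, and the path is *inertia-controlled* if its index is at most one. Dual paths may be reversed and concatenated. A *dual method* is any method that generates a dual path.

A full or partial step of the Goldfarb-Idnani method has this form, with $W_i$ consisting of the current active constraints and the violated constraint being added. So does a step of a parametric method that raises the right-hand sides toward $b$. A method may factorize the reduced Hessian of only a subset of $W_i$, but this cannot lower the index.

The definition allows any number of violated constraints in $W_i$, any number of exchanges between iterations, and any amount of computation in choosing a step. It does not cover methods that alter the objective, introduce artificial constraints, or jump between dual-feasible points that share no working set. Nor does it cover multipliers on strictly satisfied constraints, as in the bound-flipping device of [6].

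### 2.3. Choosing the starting point.

A dual method starts at the solution of a *relaxation*, in which only the constraints in some set $I$ are imposed. We call the problem *regular* (with respect to $I$) if it has three properties:

**R1.** $p^THp>0$ for every nonzero $p$ with $A_Ip\ge0$;

**R2.** the relaxation has exactly one KKT point $x_S$;

**R3.** problem (1.1) has exactly one KKT point $x^*$.

Property R1 makes $\varphi$ coercive on both feasible regions, so $x_S$ and $x^*$ are global minimizers. A feasible strictly convex QP is regular with $I=\emptyset$. Regularity excludes failures caused merely by unboundedness or by starting at the wrong local minimizer.

## 3. Theoretical Properties of Dual Paths.

### 3.1. Existence.

The first result is a standard continuation argument; a pivoting argument in the same spirit is given by Van der Heyden [15]. We use Browder's theorem [3]: if $C\subset\mathbb R^n$ is nonempty, compact and convex, and $F:[0,\Theta]\times C\to C$ is continuous, then $\{(\theta,x):F(\theta,x)=x\}$ has a connected subset that meets both $\theta=0$ and $\theta=\Theta$.

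**THEOREM 3.1.** *A regular problem has a dual path from $x_S$ to $x^*$. If $H$ is nonsingular, its index is at most $\nu$.*

*Proof.* The set $E=\{x:A_Ix\ge b_I,\ g(x)^T(x-x^*)\le0\}$ is bounded, since otherwise a limiting direction would contradict R1. Let $C$ be a box with $E$ in its interior. Let $P_\theta$ be the feasible region when $b_i$ is lowered by $\theta$ for every $i\notin I$. Choose $\Theta>0$ so that the constraints lowered by $\Theta$ hold strictly on $C$.

Let $F(\theta,x)$ be the projection of $x-g(x)$ onto $P_\theta\cap C$. This polyhedron contains $x^*$, and only its right-hand side depends on $\theta$, so $F$ is continuous. A fixed point satisfies $g(x)^T(x'-x)\ge0$ for all $x'\in P_\theta\cap C$. Taking $x'=x^*$ gives $x\in E$. Hence $x$ is interior to $C$ and is a KKT point on $P_\theta$. It is therefore dual feasible, and it equals $x_S$ if $\theta=\Theta$ and $x^*$ if $\theta=0$.

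By Browder's theorem, $x_S$ and $x^*$ lie in a connected set covered by the finitely many closed sets $D(W)$. Some chain of these sets, each meeting the next, must then lead from $x_S$ to $x^*$. ∎

### 3.2. Removing multipliers.

In the rest of Section 3, $H$ is nonsingular. Put

$$x(\mu)=H^{-1}(A^T\mu-c),\qquad M=AH^{-1}A^T,\qquad q=-AH^{-1}c-b,$$

so that $Ax(\mu)-b=M\mu+q$. For $r\in\mathbb R^m$, define

$$Q_r(W)=\{\mu\ge0:\ \mu_i=0\text{ for }i\notin W,\ \ (M\mu+r)_W\le0\}.$$

The map $x(\cdot)$ takes $Q_q(W)$ onto $D(W)$. If $e$ is the vector of ones and $\tau=1+\|q\|_\infty$, then

$$\tau\,Q_e(W)\subseteq Q_q(W).\tag{3.1}$$

A nonempty set $B$ is a *basis* if $M_{BB}$ is nonsingular and $-M_{BB}^{-1}e>0$. Let $\mu^B$ be this vector padded with zeros, let $x^B=x(\tau\mu^B)$, and call $e^T\mu^B$ the *weight* of $B$. Then

$$(\mu^B)^TM\mu^B=-e^T\mu^B<0.\tag{3.2}$$

**LEMMA 3.2.** *Every point of $D(W)$ is joined by a dual path of length at most $|W|$ to $x(0)$, or to $x^B$ for some basis $B$.*

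*Proof.* If some point of $Q_q(W)$ has $\mu_i=0$ with $i\in W$, move to it and remove $i$ from $W$. Repeat as long as possible. If $W$ becomes empty, we have reached $\mu=0$.

Otherwise we stop at a nonempty set $B$ such that $\mu_B>0$ throughout $Q_q(B)$. This polyhedron has a vertex, at which only the inequalities $(M\mu+q)_B\le0$ can be tight. Hence $M_{BB}$ is nonsingular. The convex set $\{\mu_B:M_{BB}\mu_B+q_B\le0\}$ contains a positive vector and misses the boundary of the nonnegative orthant, so all its members are positive. One member is $-\tau M_{BB}^{-1}e$. Thus $B$ is a basis, and one more segment reaches $x^B$. ∎

**THEOREM 3.3.** *If $H$ is positive definite, any two dual-feasible points are joined by a dual path of length at most $2n$.*

*Proof.* By Carathéodory's theorem, each point lies in some $D(W)$ with $|W|\le n$. Since $M$ is positive semidefinite, (3.2) shows that there are no bases. Lemma 3.2 therefore joins both points to $x(0)$. ∎

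### 3.3. One negative eigenvalue.

Let $\nu=1$. Then $M=P-ww^T$ with $P$ positive semidefinite. If $W\ne\emptyset$, every $\mu\in Q_e(W)$ is nonzero and satisfies $\mu^TM\mu\le-e^T\mu<0$. Hence $w^T\mu$ is nonzero and has constant sign on $Q_e(W)$. The *sign* of a basis $B$ is the sign of $w^T\mu^B$. We say that $j$ *improves* $B$ if $(M\mu^B+e)_j<0$.

**LEMMA 3.4.** *Let $B$ be a basis.*

(a) *If $j$ improves $B$, there is a basis $B'\subseteq B\cup\{j\}$ of the same sign and smaller weight such that a dual path of length at most $m$ joins $x^B$ to $x^{B'}$.*

(b) *If $B'$ is a basis of the same sign and no element of $B'$ improves $B$, the weight of $B$ is at most that of $B'$.*

(c) *If $B$ and $B'$ have the same sign and neither can be improved, a dual path of length one joins $x^B$ to $x^{B'}$.*

*Proof.* Write $\mu=\mu^B$. For (a), let $W=B\cup\{j\}$, and define $p$ by $p_j=1$, $p_B=-M_{BB}^{-1}M_{Bj}$ and $p_i=0$ otherwise. For small $\alpha\ge0$ we have $\mu+\alpha p\in Q_e(W)$, and $e^Tp=(M\mu+e)_j<0$. Thus $\mu$ does not minimize the sum of the components over $Q_e(W)$.

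Move to a vertex that minimizes this sum, replace $W$ by the support of the vertex, and repeat until the support is all of $W$. The last vertex is $\mu^{B'}$ for a basis $B'$. At most $m$ segments are used, the sign does not change, and (3.1) turns the segments into a dual path.

For (b), write $\mu'=\mu^{B'}$ and $\|\mu\|_P^2=\mu^TP\mu$. Then

$$e^T\mu'\ \ge\ -\mu'^TM\mu\ \ge\ |w^T\mu|\,|w^T\mu'|-\|\mu\|_P\|\mu'\|_P\ \ge\ \sqrt{(e^T\mu)(e^T\mu')}.\tag{3.3}$$

The last step uses (3.2) and the inequality $(\alpha\alpha'-\beta\beta')^2\ge(\alpha^2-\beta^2)(\alpha'^2-\beta'^2)$. This proves (b).

In case (c) the weights are equal by (b), so (3.3) gives $\mu'^T(M\mu+e)=0$. Since $M\mu+e\ge0$, this vector vanishes on $B'$. By symmetry, both $\mu$ and $\mu'$ lie in $Q_e(B\cup B')$. ∎

We call the move in part (a) a *pivot on $j$*. The next proof adapts the argument of Kalai and Kleitman [12] for the diameter of a polyhedron.

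**LEMMA 3.5.** *From any basis, a basis that cannot be improved can be reached in at most $(2m+1)^{1+\log_2m}$ pivots.*

*Proof.* Consider only bases of one sign. Given $U\subseteq B\subseteq T$, call a basis *terminal* if it does not contain $U$ or if no element of $T$ improves it. Let $\delta(l)$ be the least number such that, whenever $|T\setminus U|\le l$, a terminal basis can be reached from $B$ by at most $\delta(l)$ pivots on elements of $T$. This number is finite because weights decrease, and $\delta(0)=0$. With $l'=\lfloor l/2\rfloor$, we claim that

$$\delta(l)\le\delta(l-1)+2\delta(l')+1.\tag{3.4}$$

Suppose that no terminal basis is within $\delta(l')$ pivots of $B$. Let $L\subseteq T\setminus U$ consist of the elements of $T$ omitted by some basis within that distance. Then $|L|>l'$. Otherwise the definition of $\delta(l')$, with $T\setminus L$ in place of $U$, would give within that distance either a terminal basis or an omitted element outside $L$.

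For $i\in L$, let $v_i$ be the least weight of a basis in $T\setminus\{i\}$, and choose $i$ to minimize $v_i$. We proceed as follows, stopping if a terminal basis appears.

1. In at most $\delta(l')$ pivots, reach a basis that omits $i$.
2. In at most $\delta(l-1)$ pivots within $T\setminus\{i\}$, reach a basis that no element of $T\setminus\{i\}$ improves. Its weight is $v_i$, by Lemma 3.4(b).
3. Pivot once more. The weight is now below $v_j$ for every $j\in L$, so this basis and all later ones contain $L$.
4. Apply the definition of $\delta(l')$ with $U\cup L$ in place of $U$. Since no element of $L$ can leave, the basis reached is terminal for $U$.

This proves (3.4). Summing it gives $2\delta(l)+1\le(2l+1)(2\delta(l')+1)$. The lemma follows by iterating this inequality and taking $U=\emptyset$ and $T=\{1,\dots,m\}$. ∎

**THEOREM 3.6.** *Let $H$ be nonsingular with one negative eigenvalue, and let $m\ge2$. If two points are joined by a dual path, they are joined by one of length $m^{O(\log m)}$. In particular, a regular problem has an inertia-controlled dual path of this length from $x_S$ to $x^*$.*

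*Proof.* Choose at most three reference points: $x(0)$ and, for each sign that occurs, one point $x^B$ for which $B$ cannot be improved. By Lemmas 3.2, 3.4 and 3.5, every dual-feasible point is joined to a reference point by a dual path of length at most

$$d=m+m(2m+1)^{1+\log_2m}+1.$$

On a shortest dual path, two iterates joined in this way to the same reference point are at most $2d$ iterations apart. The path therefore has at most $3(2d+1)$ iterates. The last assertion follows from Theorem 3.1. ∎

These results concern the existence of short paths. They do not supply an efficient rule for finding one.

## 4. Two Specific Problems.

In both examples the relaxation omits a single constraint. Both proofs combine the inequalities in (2.1) with positive weights, producing one quadratic inequality that confines every dual path.

### 4.1. A problem on which inertia cannot be controlled.

Let $k\ge1$ and $1\le\sigma_1<\dots<\sigma_k$; for example, $\sigma_i=i$. Define

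$$G_{ij}=\frac1{\sigma_i+\sigma_j},\qquad u_i=\frac1{\sigma_i},\qquad\gamma=\frac1{3k}.$$

The variables are $x=(t,z)$ with $z\in\mathbb R^k$, and the problem is

$$\begin{array}{ll}\text{minimize}&\tfrac12\gamma t^2+k(t+u^Tz)-\tfrac12z^TGz\\ \text{subject to}&-e\le z\le e,\qquad t+u^Tz\ge3k^2+k.\end{array}\tag{4.1}$$

The relaxation retains only the bounds on $z$.

The Cauchy matrix $G$ is the Gram matrix of the functions $\exp(-\sigma_is)$ on $s>0$, and so is positive definite. With $\Sigma=\operatorname{diag}(\sigma_i)$, it satisfies the classical displacement equation (see, e.g., [11])

$$\Sigma G+G\Sigma=ee^T.\tag{4.2}$$

Equivalently, $G\Sigma^{-1}+\Sigma^{-1}G=uu^T$. Multiplying by $G^{-1}$ and taking traces gives $u^TG^{-1}u=2\sum_i1/\sigma_i\le2k<1/\gamma$. Hence

$$z^TGz>\gamma(u^Tz)^2\qquad\text{for all }z\ne0.\tag{4.3}$$

It follows that $H$ has one positive and $k$ negative eigenvalues, and is negative definite on the subspace $t+u^Tz=0$.

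Let $\lambda$ be the multiplier of the general constraint. Let $y_i$ be the multiplier of the upper bound on $z_i$ minus that of the lower bound. The equation $g=A^T\mu$ becomes

$$\lambda=\gamma t+k,\qquad y=Gz+\gamma tu.\tag{4.4}$$

At a dual-feasible point,

$$y_i>0\ \Rightarrow\ z_i\ge1,\qquad\qquad y_i<0\ \Rightarrow\ z_i\le-1.\tag{4.5}$$

**LEMMA 4.1.** *Problem (4.1) is regular, with $x_S=(-3k^2,-e)$ and $x^*=(3k^2+k-u^Te,\ e)$.*

*Proof.* Property R1 holds because only $t$ is unbounded and $\gamma>0$. Within the bounds we have $|(Gz)_i|<ku_i$. At a KKT point of the relaxation, $\lambda=0$, so that $\gamma t=-k$, $y<0$ and $z=-e$. At a KKT point of (4.1), feasibility gives $t\ge3k^2$, so that $y>0$ and $\lambda>0$. Hence $z=e$ and the general constraint is active. Both points do satisfy the KKT conditions. ∎

The next lemma is the main step. It exhibits a hyperplane that separates $x_S$ from $x^*$ and can be crossed at only one point.

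**LEMMA 4.2.** *The only dual-feasible point on the hyperplane $\gamma t+e^Tz=0$ is the origin.*

*Proof.* With $y$ given by (4.4), consider the quadratic form

$$\psi(t,z)=\sum_{i=1}^k(\sigma_i-\gamma)z_iy_i.$$

By (4.5), $\psi\ge0$ at every dual-feasible point. Equation (4.2) gives

$$\sum_i\sigma_iz_iy_i=z^T\Sigma Gz+\gamma t\,e^Tz=\tfrac12(e^Tz)^2+\gamma t\,e^Tz,$$

which equals $-\frac12\gamma^2t^2$ on the hyperplane. There, by (4.3),

$$\psi=-\tfrac12\gamma^2t^2-\gamma^2t\,u^Tz-\gamma z^TGz\ \le\ -\gamma^2\left(\tfrac12t^2+t\,u^Tz+(u^Tz)^2\right)\ \le\ 0.$$

The first inequality is strict if $z\ne0$, and the second is strict if $t\ne0$. Thus $\psi$ is negative definite on the hyperplane. The origin itself is dual feasible, with $\lambda=k$ and $y=0$. ∎

**THEOREM 4.3.** *Every dual path from $x_S$ to $x^*$ for problem (4.1) has a working set whose reduced Hessian is negative definite of order $k=n-1$. In particular, if $k\ge2$, no such path is inertia-controlled.*

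*Proof.* The function $\gamma t+e^Tz$ is negative at $x_S$ and positive at $x^*$. By Lemma 4.2, some segment of the path contains the origin, so that $0\in D(W_i)$ for some $i$. The bounds hold strictly at the origin and $g(0)\ne0$. Hence $W_i$ consists of the general constraint alone, and (4.3) completes the proof. ∎

Every dual path must therefore pass through the *maximizer* of $\varphi$ on the hyperplane $t+u^Tz=0$. The same is true of any continuous curve of dual-feasible points from $x_S$ to $x^*$, such as a curve of stationary points of an exterior penalty function. We record four further properties.

**Choice of initial working set.** Suppose that a set of active constraints has nonnegative multipliers and a positive-definite reduced Hessian. By (4.3), it must fix every $z_i$ at a bound. The point is then a KKT point of (4.1) or of the relaxation. Thus $x_S$ is the only starting point of this kind, apart from the solution.

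**Stability.** The conclusion survives all sufficiently small changes in $H$, $c$, the general constraint and the values of the bounds. The inequalities on $y$ and $\lambda$ in Lemma 4.1 are strict, and are needed only on the two compact sets within the bounds where $\lambda=0$ or the general constraint is active. The vector $y$ remains an affine function of $x$, with coefficients continuous in the data. On the hyperplane, $\psi\ge0$ therefore still confines $x$ to a small neighborhood of the origin.

**Conditioning.** Take $\sigma_i=100^i$ and scale the variables so that the diagonal elements of $H$ are $\pm1$. The off-diagonal elements of the scaled $G$ are at most $2\cdot10^{-|i-j|}$. By Gershgorin's theorem, the condition number of $H$ is then at most $13/5$.

**Primal methods.** At a feasible vertex, $y>0$ and $\lambda>0$, so the negative multipliers are those of the active lower bounds. Deleting one of them leads along an edge of negative curvature to the opposite bound. From any vertex, a primal inertia-controlling method thus solves (4.1) with at most $k$ deletions.

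### 4.2. A problem on which every dual path is long.

Let $k\ge3$. The variables are now $t,z_0,z_1,\dots,z_k$. Define

$$h_j=z_{j-1}-2^{-j}t,\qquad\omega_j=k+1-j,\qquad\epsilon=\frac{4^{-k}}{6k}.$$

The problem is

$$\begin{array}{ll}\text{minimize}&\displaystyle\tfrac12\sum_{j=1}^k\omega_j(z_j^2-h_j^2)+\tfrac12\epsilon\big((t-1)^2+z_0^2\big)\\ \text{subject to}&z_j-h_j\ge0,\quad z_j+h_j\ge0\quad(j=1,\dots,k),\qquad z_0\ge\tfrac13.\end{array}\tag{4.6}$$

The relaxation omits the last constraint. Each coefficient is a rational number with $O(k)$ bits.

Repeated folding by absolute values is the device of Ben-Tal and Nemirovski [2]. Weighted complementarity terms are used by Fearnley et al. [5] to make the KKT points of a QP evaluate a piecewise-linear function. What must be shown here is that the *multipliers* are forced to follow the folds, even at infeasible points.

**LEMMA 4.4.** *The Hessian of (4.6) has $k$ positive and two negative eigenvalues. The problem is regular. Both $x_S$ and $x^*$ satisfy $t=1$ and $z_j=|h_j|>0$ for $j\ge1$, with $z_0=0$ and $z_0=\frac13$ respectively.*

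*Proof.* On the subspace $t=z_0=0$ we have $x^THx=\sum_jz_j^2$. On the subspace $z_1=\dots=z_k=0$, the inequality $z_0^2\le2h_1^2+\frac12t^2$ gives

$$x^THx\le-(1-2\epsilon)h_1^2-\left(\tfrac1{16}-\tfrac32\epsilon\right)t^2.$$

These two facts determine the inertia. The feasible region of the relaxation is a cone on which $x^THx\ge\epsilon(t^2+z_0^2)$. Together with the first fact, this gives R1.

For fixed $(t,z_0)$ the problem is strictly convex. Its only KKT point is given recursively by $z_j=|h_j|$, where the nonnegative sum in the objective vanishes. Such points form a piecewise-linear surface over the $(t,z_0)$-plane, on which the objective is $\frac12\epsilon((t-1)^2+z_0^2)$. A KKT point admits no feasible descent direction. Hence $(t,z_0)=(1,0)$ for the relaxation and $(t,z_0)=(1,\frac13)$ for (4.6), and both points are global minimizers.

At the first point $|h_j|=2^{-j}$. At the second, no $h_j$ is a dyadic rational, so none is zero. ∎

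Write the multipliers of $z_j-h_j\ge0$ and $z_j+h_j\ge0$ as $\omega_j\mu_j^+$ and $\omega_j\mu_j^-$, and let $\lambda$ be the multiplier of the last constraint. For $j=1,\dots,k$, put

$$y_j=\mu_j^++\mu_j^-,\qquad f_j=\mu_j^+-\mu_j^-,\qquad d_j=f_j-h_j,$$

and put $y_0=z_0+d_1$. Conditions (2.1) imply that $y_j\ge|f_j|$, that $\lambda\ge0$, and that

$$\omega_j(y_j-z_j)=\omega_{j+1}d_{j+1}\quad(1\le j<k),\qquad y_k=z_k,\tag{4.7a}$$

$$\epsilon z_0+kd_1=\lambda,\tag{4.7b}$$

$$\sum_j\omega_j2^{-j}d_j=\epsilon(t-1),\tag{4.7c}$$

$$\sum_j\omega_j(y_jz_j-f_jh_j)\le0.\tag{4.7d}$$

The first three relations are the components of $g=A^T\mu$ for $z_j$, $z_0$ and $t$. The fourth is the sum of the last inequalities in (2.1) over the $k$ pairs.

**LEMMA 4.5.** *Suppose that (2.1) holds for problem (4.6), with $t>0$ and $0\le y_0\le t$. Then $t\ge\frac13$. If in addition $y_0/t=i\,2^{1-k}$ for an integer $i$, then $(-1)^if_k>0$.*

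*Proof.* Let $r_j=f_j-y_{j-1}+2^{-j}t$. Then $r_1=0$, and (4.7a) gives $r_j=d_j/\omega_{j-1}$ for $j\ge2$. In either case $\omega_jd_jr_j\ge r_j^2$. Using (4.7d), (4.7a) and (4.7c) in turn,

$$\begin{aligned}\sum_j\omega_j(y_j^2-f_j^2)&\le\sum_j\omega_jy_j(y_j-z_j)-\sum_j\omega_jf_jd_j\\&=\sum_j\omega_jd_j(y_{j-1}-f_j)-kd_1y_0\\&=\epsilon t(t-1)-\sum_j\omega_jd_jr_j-kd_1y_0.\end{aligned}$$

By (4.7b), $(k-\epsilon)d_1=\lambda-\epsilon y_0$. Since $\lambda y_0\ge0$, we have $-kd_1y_0\le2\epsilon y_0^2\le2\epsilon t^2$. Also $(y_j-|f_j|)^2\le y_j^2-f_j^2$. Therefore

$$\sum_j\big((y_j-|f_j|)^2+r_j^2\big)\le\epsilon t(3t-1).$$

This shows that $t\ge\frac13$. By the Cauchy-Schwarz inequality, it also shows that

$$\sum_j\big(y_j-|f_j|+|r_j|\big)<\sqrt{6k\epsilon}\;t=2^{-k}t.\tag{4.8}$$

Let $\rho=y_0/t$, and define $F_1=\rho-\frac12$ and $F_j=|F_{j-1}|-2^{-j}$. Since $0\le\rho\le1$, induction gives

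$$F_j=2^{-j}-\operatorname{dist}(\rho,\,2^{2-j}\mathbb Z)\qquad(j\ge2).$$

In particular, $F_k=(-1)^i2^{-k}$ when $\rho=i\,2^{1-k}$. Now $f_1=tF_1$, and the definition of $r_j$ gives

$$|f_j-tF_j|\le|f_{j-1}-tF_{j-1}|+(y_{j-1}-|f_{j-1}|)+|r_j|.$$

Hence $|f_k-tF_k|<2^{-k}t$ by (4.8), and the second assertion follows. ∎

**THEOREM 4.6.** *Every dual path from $x_S$ to $x^*$ for problem (4.6) has length at least $2^{k-3}=2^{n-5}$.*

*Proof.* Consider a path of length $N$. At both ends of the $i$-th segment choose multiplier vectors supported on $W_i$, and interpolate linearly. At each intermediate iterate, interpolate between the two vectors chosen there while holding $x$ fixed. This produces a continuous curve of pairs $(x,\mu)$ satisfying (2.1).

The value of $f_k$ depends only on $x$. Indeed, $|f_k|\le y_k=z_k$, so $f_k=0$ if $z_k=0$. If $z_k>0$, only one constraint of the $k$-th pair can be active or violated, and that constraint determines the sign in $f_k=\pm z_k$. Thus $f_k$ is affine on each of the $N$ segments and constant on the connecting pieces. It can change sign at most $N$ times.

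At $x_S$ and $x^*$, the active or violated constraints are the last constraint and one from each pair. Their normals are independent, so the multipliers are unique. They are given by $y_j=z_j$, $f_j=h_j$ and $\lambda=\epsilon z_0$. Hence $(t,y_0)$ is $(1,0)$ at the beginning of the curve and $(1,\frac13)$ at the end.

Follow the curve backward from the end until it first leaves the open set $0<y_0<t$. By Lemma 4.5 and continuity, $t\ge\frac13$ on this whole portion. The ratio $y_0/t$ therefore moves continuously from $\frac13$ to $0$ or to $1$, and so traverses $[0,\frac14]$ or $[\frac34,1]$. Each of these intervals contains $2^{k-3}+1$ consecutive multiples of $2^{1-k}$. By Lemma 4.5, the sign of $f_k$ alternates at the first visits to them. Hence $N\ge2^{k-3}$. ∎

Problem (4.6) does have a dual path of index zero: keep $t=1$ and $z_j=|h_j|$, and increase $z_0$ from $0$ to $\frac13$. With the last constraint and one active constraint from each pair in the working set, $x^THx=\epsilon t^2$ on the null space. Exponential length can thus be unavoidable even when inertia control presents no difficulty.

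## 5. Conclusions and Topics for Further Research.

A primal method can hold the index of its working sets to one, whatever the inertia of $H$. For dual paths on regular problems with a nonsingular Hessian, the best possible guarantee is the trivial bound $\nu$. One negative eigenvalue still permits an inertia-controlled path of quasi-polynomial length. Two are enough to rule out inertia control, and also enough to force exponential length. An inertia-controlling method for all such problems must therefore take some steps that are not dual iterations in the sense of Section 2.2.

Two questions remain open. We do not know whether the bound of Theorem 3.6 can be made polynomial. Also, if R3 is replaced by feasibility, the proof of Theorem 3.1 still gives a dual path to some KKT point, and we do not know whether a local minimizer can always be reached.

## REFERENCES

[1] E. Bach, Y. Disser, S. Huiberts, and N. Mosis, *An unconditional lower bound for the active-set method in almost-linear programming*, arXiv:2507.16648. Preliminary version in Proc. SODA 2026.

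[2] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res., 26 (2001), pp. 193–205.

[3] F. E. Browder, *On continuity of fixed points under deformations of continuous mappings*, Summa Brasil. Math., 4 (1960), pp. 183–191.

[4] Y. Disser and N. Mosis, *An unconditional lower bound for the active-set method on the hypercube*, in Proc. IPCO 2025; arXiv:2502.18019.

[5] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, *The complexity of computing KKT solutions of quadratic programs*, arXiv:2311.13738.

[6] H. J. Ferreau, C. Kirches, A. Potschka, H. G. Bock, and M. Diehl, *qpOASES: a parametric active-set algorithm for quadratic programming*, Math. Program. Comput., 6 (2014), pp. 327–363.

[7] A. Forsgren, P. E. Gill, and E. Wong, *Primal and dual active-set methods for convex quadratic programming*, Math. Program., 159 (2016), pp. 469–508.

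[8] P. E. Gill, W. Murray, M. A. Saunders, and M. H. Wright, *Inertia-controlling methods for general quadratic programming*, SIAM Rev., 33 (1991), pp. 1–36.

[9] D. Goldfarb and A. Idnani, *A numerically stable dual method for solving strictly convex quadratic programs*, Math. Program., 27 (1983), pp. 1–33.

[10] J. Guddat, F. Guerra Vazquez, and H. Th. Jongen, *Parametric Optimization: Singularities, Pathfollowing and Jumps*, Teubner and Wiley, 1990.

[11] T. Kailath and A. H. Sayed, *Displacement structure: theory and applications*, SIAM Rev., 37 (1995), pp. 297–386.

[12] G. Kalai and D. J. Kleitman, *A quasi-polynomial bound for the diameter of graphs of polyhedra*, Bull. Amer. Math. Soc., 26 (1992), pp. 315–316.

[13] K. G. Murty, *Computational complexity of complementary pivot methods*, Math. Programming Stud., 7 (1978), pp. 61–73.

[14] W. Ren and L. Zhang, *A dual method for minimax quadratic programming*, arXiv:2511.06180.

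[15] L. Van der Heyden, *A variable dimension algorithm for the linear complementarity problem*, Math. Program., 19 (1980), pp. 328–346.
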